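# Beyond Bernoulli Resampling: Optimal Regret of Private Online Learners That Depend Only on the Mean Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu and Wang (2025) study stochastic decision-theoretic online learning with $K$ actions under $\varepsilon$-differential privacy, first with Bernoulli resampling and then in a deterministic setting. For independent actions, resampling makes the two settings coincide: the learner behaves on every instance exactly as it does on the deterministic instance with the same means. We ask: *what does this property cost when the actions' losses may be correlated?* We show that the optimal regret is
$$\Theta\Big(\frac{\sqrt K}{\Delta_{\min}}+\frac{\log K}{\varepsilon}\Big),$$
where $\Delta_{\min}$ is the gap between the two best actions. The bounds match up to universal constants, and the upper bound holds for every horizon. No round-by-round resampling attains this rate, since every such scheme has regret $\Omega(K/\Delta_{\min})$. Our algorithm instead averages an entire function over complex reweightings of the loss vectors.

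## 1 Introduction

A differentially private online learner must choose its actions so that they reveal little about any one observed loss vector. For stochastic decision-theoretic online learning, Hu and Mehta (2024) asked for the best instance-dependent regret under pure differential privacy (DP). Wu and Wang (2025) proved the horizon-free bound $O(\frac{\log K}{\Delta_{\min}}+\frac{\log^2K}{\varepsilon})$. Cesari and Colomboni (2026) then reached the optimal rate $\Theta(\frac{\log K}{\Delta_{\min}}+\frac{\log K}{\varepsilon})$.

This paper concerns a side effect of the algorithm of Wu and Wang. Their *Bernoulli resampling* replaces each loss by a coin with that bias. When the actions are independent, the law of the whole action sequence then depends only on the mean losses. We call such a learner *mean-determined*. No action can change its chance of being played by changing the variance or skew of its loss. The actions reveal nothing about the population beyond its means. Finally, every stochastic instance is exactly equivalent to one in the *deterministic setting* of Wu and Wang, where each loss equals its mean.

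Correlation destroys this property. Take three actions whose losses are fair bits, so that resampling changes nothing, and follow the leader after one round with uniform tie-breaking. Action 1 is chosen with probability $1/3$ if the bits are independent, and with probability $5/12$ if the other two bits are always equal. Correlation is the usual case when all actions are scored on the same individual.

We determine the price of restoring the property for all joint distributions. The statistical term grows from $\log K/\Delta_{\min}$ to $\sqrt K/\Delta_{\min}$, and the privacy term remains $\log K/\varepsilon$. The instance-independent rate is $K^{1/4}\sqrt T+\log K/\varepsilon$, capped at $T$. The main construction is a private, mean-determined substitute for the exponential mechanism. At inverse temperature $\lambda$ it uses $O(1+\sqrt K\lambda^2/\log^2K+\lambda/\varepsilon)$ loss vectors. The division by $\log^2K$ is what makes the regret bound tight.

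**Table 1.** Rates for correlated losses, up to constants. Instance-dependent lower bounds are for large $T$.

| Learners | Lower bound | Upper bound |
|---|---|---|
| Unrestricted | $\frac{\log K}{\Delta_{\min}}+\frac{\log K}{\varepsilon}$ (Hu et al., 2021) | the same (Cesari and Colomboni, 2026) |
| Mean-determined, instance-dependent | $\frac{\sqrt K}{\Delta_{\min}}+\frac{\log K}{\varepsilon}$ (**Theorem 3**) | the same (**Theorem 2**) |
| Mean-determined, instance-independent | $\min\{T,K^{1/4}\sqrt T+\frac{\log K}{\varepsilon}\}$ (**Corollary 1**) | $\sqrt{KT}\log T$ without privacy (Komiyama et al., 2025); matching (**Corollary 1**) |
| Round-by-round resampling | $\frac{K}{\Delta_{\min}}$ (**Theorem 4**) | |

**Organization.** Section 2 gives the setting and earlier results. Section 3 analyzes Algorithm 1, and Section 4 presents the lower bounds. The appendices contain the analytic construction and the remaining proofs.

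> **Algorithm 1: Follow the complex-resampled leader**
>
> **Input:** $K$ and $\varepsilon$. Replace $\varepsilon$ by $\min\{\varepsilon,1\}$. Section 3 fixes the universal constants $m,c_1$ and the parameters $L\asymp\log K$, $\kappa\asymp K$.
>
> Draw $J_0$ uniformly from $[K]$. For $r=1,2,\dots$:
>
> 1. Play $J_{r-1}$ in rounds $2^{r-1},\dots,2^r-1$. Let $n=\lfloor 2^{r-1}/(2m+1)\rfloor$. If $n=0$, set $J_r=J_{r-1}$ and go to the next epoch.
> 2. Form $2m+1$ disjoint blocks of $n$ of these rounds. Set $\lambda_r=c_1\min\{\varepsilon n,\ L\sqrt n/\kappa^{1/4}\}$.
> 3. (*Complex resampling.*) Set $\hat J_0=J_{r-1}$. For $i=1,\dots,m$, draw $\hat J_i$ from the distribution $\pi$ in (3), computed on block $i$ with $\lambda=\lambda_r$.
> 4. (*Bernoulli resampling.*) For $i=0,\dots,m$, flip a coin of bias $\ell^{(t)}_{\hat J_i}$ for each round $t$ of block $m+1+i$. Let $G_i$ be the number of ones.
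> 5. Draw $i$ with probability proportional to $\nu_i\exp(-2\lambda_rG_i/n)$, where $\nu_0=1/30$ and $\nu_1=\dots=\nu_m=1$. Set $J_r=\hat J_i$.

## 2 Preliminaries

### 2.1 Problem setting

There are $K\ge2$ actions. In round $t$ the learner plays $I_t\in[K]$ and then observes $\ell^{(t)}\in[0,1]^K$. The vectors are i.i.d. from a distribution $\mathcal P$, which need not be a product. Let $\mu$ be its mean and $\Delta_j=\mu_j-\min_i\mu_i$. If the best action is unique, $\Delta_{\min}$ is the smallest positive gap. The pseudoregret is
$$\mathrm{Reg}_T(\mathcal P)=\sum_{t=1}^T\mathbb E[\Delta_{I_t}].$$

**Definition 1** (Event-level DP; Dwork et al., 2010). A learner is $\varepsilon$-DP if changing one loss vector in any input sequence changes the probability of each set of action sequences by a factor of at most $e^\varepsilon$.

**Definition 2.** A learner is *mean-determined* if the law of its action sequence is the same under any two distributions on $[0,1]^K$ with the same mean.

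Our question is: **what is the optimal pseudoregret of a mean-determined $\varepsilon$-DP learner?**

Logarithms are natural, $\|\cdot\|$ is the maximum norm on $\mathbb C^K$, and $\mathrm i=\sqrt{-1}$. The letters $c,C$ denote positive universal constants that may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$.

### 2.2 Best existing results

Without Definition 2 the problem is solved.

**Theorem 1** (Cesari and Colomboni, 2026). *There is an $\varepsilon$-DP learner with $\mathrm{Reg}_T(\mathcal P)\le1000\big(\frac{\log K}{\Delta_{\min}}+\frac{\log K}{\varepsilon}\big)$ for every $T$ and every $\mathcal P$ with a unique best action.*

That learner applies a softmax to empirical losses and is not mean-determined. The learner of Wu and Wang is mean-determined only within the class of product distributions.

The closest earlier procedures that satisfy Definition 2 come from forecasting competitions. The event lotteries of Witkowski et al. (2023) award one point per round, with probabilities affine in the scores. They find an $\alpha$-optimal action from $O(K\log K/\alpha^2)$ rounds (Frongillo et al., 2021). The online variant FPL-SELF of Komiyama et al. (2025) has regret $O(\sqrt{KT}\log T)$ for $T\ge K$. These papers study incentives and do not address privacy.

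### 2.3 Related work

Binarization of losses appears in the non-private work of Kotłowski (2018). Dughmi et al. (2017) sample exactly from a softmax of unknown means. They use a random, unbounded number of samples, whereas an online learner must act in every round.

Our selection probabilities are bounded block-multilinear polynomials, which Aaronson and Ambainis (2015) related to quantum algorithms. The general conversions to this form by Aaronson et al. (2016) and O'Donnell and Zhao (2016) lose a factor exponential in the degree. Complex noise has been used to remove bias (Stefanski, 1989) and to extract multilinear parts (Bhattiprolu et al., 2017).

The recursion (8) below is a scalar form of the bounded-error quantum search of Høyer, Mosca and de Wolf (2003). Our cutoff polynomials use majority amplification (Buhrman et al., 2007). Multiplying by cutoffs to control growth resembles the extension theorem of Sherstov (2018). Our main lower bound ends with the degree argument of Nisan and Szegedy (1994).

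## 3 Main Result for Mean-Determined Learners

### 3.1 An optimal $T$-independent upper bound

**A new step: complex resampling.** All moments of a coin are determined by its mean. We obtain a similar effect for a whole vector by making its higher moments vanish. Let $\omega=2e^{\mathrm i\varphi}$, where $\varphi$ has density $(1+\cos\varphi)/(2\pi)$ on $[-\pi,\pi]$. Then $\mathbb E\omega=1$ and $\mathbb E\omega^k=0$ for $k\ge2$. Let $\omega_1,\omega_2,\dots$ be independent copies.

**Lemma 1.** *If $G:\mathbb C^K\to\mathbb C$ is entire, then $\mathbb E\,G(z+\omega x)=G(z)+\nabla G(z)\cdot x$. Hence $\mathbb E\,G(\sum_{t\le n}\omega_tx_t)$ is affine in each $x_t\in\mathbb R^K$. It is real if $G$ is real on $\mathbb R^K$.*

*Proof.* Integrate the Taylor series of $w\mapsto G(z+wx)$, which converges uniformly on $|w|=2$. For the second claim, condition on the other weights. The last claim holds because $\omega$ and $\bar\omega$ have the same law. ∎

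On independent inputs, the expectation of a function that is affine in each input is its value at the means. The difficulty is to obtain functions that are also nonnegative, accurate and private. The softmax cannot be used directly because it has poles.

**The proposal distribution.** For a sufficiently large universal integer $L_0$, set
$$L=\max\{L_0,\lceil\log_{11}K\rceil\},\qquad\kappa=11^L.$$
Thus $K\le\kappa\le CK$ and $L\asymp\log K$. Lemma 2 below supplies an entire function $F$, a soft test that no coordinate exceeds zero. We score action $j$ by testing whether anything exceeds $z_j$ plus exponential noise:
$$s_j(z)=\int_0^\infty Le^{-Lt}F\big(z-(z_j+t)\mathbf 1\big)\,dt.\tag{1}$$
For a block $\ell^{(1)},\dots,\ell^{(n)}$ and $\lambda>0$, define
$$Z=-\frac{\lambda}{Ln}\sum_{t=1}^n\omega_t\ell^{(t)},\qquad \hat s_j=\mathbb E_\omega[s_j(Z)],\tag{2}$$
$$\pi_j=\frac1K+c_2\Big(\hat s_j-\frac1K\sum_{i}\hat s_i\Big).\tag{3}$$
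A draw from $\pi$ behaves like a softmax draw with constant probability. Algorithm 1 therefore makes a constant number of draws and compares them with its previous action. It scores each candidate on separate rounds, so correlation does not affect the comparison.

**Theorem 2** (Main result). *Algorithm 1 is mean-determined and $\varepsilon$-DP. For every $T$ and every $\mathcal P$ on $[0,1]^K$ with a unique best action,*
$$\mathrm{Reg}_T(\mathcal P)\le C\Big(\frac{\sqrt K}{\Delta_{\min}}+\frac{\log K}{\varepsilon}\Big).$$

**Remark 1.** The two requirements have additive costs. Privacy does not change the rate when $\varepsilon\ge\Delta_{\min}\log K/\sqrt K$. For smaller $\varepsilon$, being mean-determined does not change the rate of Theorem 1.

**Corollary 1** (Instance-independent rate). *The minimax pseudoregret of mean-determined $\varepsilon$-DP learners is $\Theta\big(\min\{T,\ K^{1/4}\sqrt T+\frac{\log K}{\varepsilon}\}\big)$, and Algorithm 1 attains it.*

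### 3.2 Proof of Theorem 2

**An entire function with slow growth.** For $a\in\mathbb R^K$, let
$$S(a)=\sum_j\min\{1,e^{La_j}\},\qquad\Gamma(a)=(1+S(a))^{-60}.$$

**Lemma 2.** *There is an entire function $F$ on $\mathbb C^K$, real on $\mathbb R^K$, with the following properties.*

*(a) For every $z$, $\ |F(z)|+\|\nabla F(z)\|_1\le C\kappa\exp(C\sqrt\kappa\,\|\operatorname{Im}z\|^2)$.*

*(b) If $a\in\mathbb R^K$ and $\|z-a\|\le2\kappa^{-1/5}$, then*
$$\operatorname{Re}F(z)\ge c\,\Gamma(a)-\kappa^{-1},\qquad |F(z)|+L^{-1}\|\nabla F(z)\|_1\le C\big(\Gamma(a)+\kappa^{-1}\big).$$

The proof is in Appendix B. The essential point is that $\Gamma$ varies at scale $1/L$, yet the exponent in (a) contains no power of $L$.

**Lemma 3** (Private proposals). *For suitable universal $c_1\le1/4$, $c_2>0$ and $\gamma\in(0,1)$, the following holds whenever $\varepsilon\le1$ and $0<\lambda\le c_1\min\{\varepsilon n,L\sqrt n/\kappa^{1/4}\}$. The vector $\pi$ is a probability vector on every block and is affine in each loss vector. Sampling from it is $\varepsilon$-DP. If $\bar\ell$ is the block average and $\sigma_j=e^{-\lambda\bar\ell_j}/\sum_ie^{-\lambda\bar\ell_i}$, then*
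$$\gamma\sigma_j\le\pi_j\le C\max_i\sigma_i.$$

*Proof.* By Lemma 2(a), the integral (1) converges locally uniformly, so $s_j$ is entire. Lemma 1 shows that $\pi$ is real and affine in each loss vector. Its coordinates sum to one.

*Ideal scores.* Put $a=-\lambda\bar\ell/L$ and
$$\Gamma_j=\int_0^\infty Le^{-Lt}\,\Gamma\big(a-(a_j+t)\mathbf 1\big)\,dt.$$
We claim that
$$\sum_j\Gamma_j\le1,\qquad \sigma_j/60\le\Gamma_j\le\max_i\sigma_i.\tag{4}$$
Substitute $\theta=a_j+t$. Since $\sum_{j:a_j<\theta}Le^{L(a_j-\theta)}=-\frac{d}{d\theta}S(a-\theta\mathbf 1)$ almost everywhere, the sum in (4) is at most $\int_0^\infty(1+x)^{-60}dx\le 1$. For the other bounds, note that
$$\frac{e^{-Lt}}{\max_i\sigma_i}=S\big(a-(\max_ia_i+t)\mathbf 1\big)\le S\big(a-(a_j+t)\mathbf 1\big)\le\frac{e^{-Lt}}{\sigma_j},$$
and substitute $x=e^{-Lt}$.

*Effect of the complex weights.* We have $\mathbb EZ=a$. Hoeffding's inequality for the real and imaginary parts gives
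$$\mathbb P[\|Z-a\|>x]\le4K\exp\Big(-\frac{nL^2x^2}{16\lambda^2}\Big)\le4K\exp\Big(-\frac{\sqrt\kappa\,x^2}{16c_1^2}\Big).$$
By Lemma 2(a), $|s_j(Z)|+\|\nabla s_j(Z)\|_1\le C\kappa\exp(C\sqrt\kappa\|Z-a\|^2)$. For small $c_1$, the event $\|Z-a\|>\kappa^{-1/5}$ therefore contributes at most $C\kappa^2e^{-\kappa^{1/10}}\le\kappa^{-1}$ to the expectation of this quantity. The complementary event has probability at least $1/2$, and on it Lemma 2(b) applies inside (1). Thus
$$\hat s_j\ge c\Gamma_j-C/K,\qquad|\hat s_j|+L^{-1}\mathbb E\|\nabla s_j(Z)\|_1\le C(\Gamma_j+1/K).\tag{5}$$
These constants do not change if $c_1$ is decreased further. For small $c_2$, (4) and (5) give $\pi_j\asymp\Gamma_j+1/K$. This proves positivity. It also proves the bounds on $\pi_j$, because $1/K\le\max_i\sigma_i$.

*Privacy.* Use a superscript $0$ for the block in which $\ell^{(t)}$ is replaced by the zero vector. By Lemma 1,
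$$\hat s_j-\hat s_j^0=-\frac{\lambda}{Ln}\,\mathbb E[\nabla s_j(Z^0)]\cdot\ell^{(t)}.$$
Applying (4) and (5) to that block gives, for small $c_1$,
$$|\pi_j-\pi_j^0|\le\frac{C\lambda}{n}\Big(\Gamma_j^0+\frac1K\Big)\le\frac{\varepsilon}{3}\pi_j^0.$$
Two blocks that differ only in round $t$ have the same $\pi^0$. Their probabilities therefore differ by a factor of at most $\frac{1+\varepsilon/3}{1-\varepsilon/3}\le e^\varepsilon$. ∎

*Proof of Theorem 2 and of the upper bound in Corollary 1.* We may assume $\varepsilon\le1$, since an additive $\log K$ is absorbed in both bounds. Choose $m$ with $(1-\gamma)^m\le1/16$.

*Dependence on the means.* The candidates $\hat J_1,\dots,\hat J_m$ are independent of each other and of the past. By Lemma 3, each has law $\pi(\mu,\dots,\mu)$. Given the candidates, the $G_i$ are independent with laws $\mathrm{Bin}(n,\mu_{\hat J_i})$. So the law of $(J_r)_{r\ge0}$ depends only on $\mu$.

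*Privacy.* A loss vector belongs to at most one block. In a proposal block, it affects one draw, which is $\varepsilon$-DP by Lemma 3. In a scoring block, couple all the other coins, so that one count changes by at most one. Step 5 is an exponential mechanism (McSherry and Talwar, 2007), and its probabilities change by a factor of at most $e^{4\lambda_r/n}\le e^\varepsilon$. Everything else is post-processing.

*One epoch.* Define
$$\Psi(\lambda)=\log\sum_je^{-\lambda\Delta_j},\qquad\bar\Delta(\lambda)=-\Psi'(\lambda),\qquad u_r=\mathbb E\Delta_{J_r}.$$
Thus $\bar\Delta(\lambda)$ is the expected gap under the softmax $\sigma_j\propto e^{-\lambda\mu_j}$. Fix an epoch with $n\ge1$ and write $\lambda=\lambda_r$.

Since $\pi(\mu,\dots,\mu)\ge\gamma\sigma$, we can mark the candidates $1,\dots,m$ independently with probability $\gamma$ in such a way that a marked candidate has law $\sigma$. Let $g$ be the first marked index, with $g=0$ if there is none. Then
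$$\mathbb E\Delta_{\hat J_g}\le\bar\Delta(\lambda)+u_{r-1}/16.$$

Condition on all candidates and marks, and suppose $\Delta_{\hat J_i}>2\Delta_{\hat J_g}$. We have $\lambda^2\le n$ because $L\le\kappa^{1/4}$. By Hoeffding's lemma, Step 5 selects $i$ with probability at most
$$\frac{\nu_i}{\nu_g}\,\mathbb E\,e^{-2\lambda(G_i-G_g)/n}\le\frac{\nu_i}{\nu_g}\,e^{-2\lambda(\Delta_{\hat J_i}-\Delta_{\hat J_g})+\lambda^2/n}\le\frac{\nu_i}{\nu_g}\,e^{1-\lambda\Delta_{\hat J_i}}.$$
If $i=0$, then $g\ne0$ and this is at most $e/30$. For $i\ge1$, the upper bound in Lemma 3 and $\max_j\sigma_j=e^{-\Psi(\lambda)}$ give the unconditional estimate
$$\mathbb E\big[\Delta_{\hat J_i}e^{-\lambda\Delta_{\hat J_i}}\big]\le C\bar\Delta(\lambda).$$
Every remaining candidate has gap at most $2\Delta_{\hat J_g}$. Consequently,
$$u_r\le2\,\mathbb E\Delta_{\hat J_g}+\tfrac e{30}u_{r-1}+C\bar\Delta(\lambda_r)\le\tfrac14u_{r-1}+C\bar\Delta(\lambda_r).$$

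*Summing over epochs.* The action $J_r$ is played for at most $2^r$ rounds, and only $O(1)$ epochs have $n=0$. Multiply the recursion by $2^r$, sum, and absorb the terms in $u_{r-1}$. This gives
$$\mathrm{Reg}_T\le C+C\sum_{r:\,2^r\le T,\ n\ge1}2^r\bar\Delta(\lambda_r).$$
The function $\bar\Delta$ is nonincreasing because $\Psi$ is convex. With $\beta=c\log K/K^{1/4}$, it follows that
$$\mathrm{Reg}_T\le C+C\int_0^T\bar\Delta(c\varepsilon x)\,dx+C\int_0^T\bar\Delta(\beta\sqrt x)\,dx.$$
We have $\int_0^\infty\bar\Delta\le\Psi(0)=\log K$, which is the softmax integral used by Wu and Wang in their deterministic setting. So the first integral is $O(\log K/\varepsilon)$.

For the second, use $\Psi(\lambda)\le\min\{\log K,Ke^{-\lambda\Delta_{\min}}\}$ to bound it by
$$\frac2{\beta^2}\int_0^\infty\lambda\bar\Delta(\lambda)\,d\lambda=\frac2{\beta^2}\int_0^\infty\Psi(\lambda)\,d\lambda\le\frac{2(\log^2K+1)}{\beta^2\Delta_{\min}}\le\frac{C\sqrt K}{\Delta_{\min}}.$$
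Without any gap assumption, monotonicity gives $\bar\Delta(\lambda)\le\log K/\lambda$. The second integral is then at most $CK^{1/4}\sqrt T$. ∎

## 4 Optimality of the Rate and the Limits of Resampling

### 4.1 Lower bound for mean-determined learners

The lower bound needs less than Definition 2. It is enough that the *regret* depends only on the means.

**Theorem 3.** *Consider an $\varepsilon$-DP learner for which $\mathrm{Reg}_t(\mathcal P)$ depends only on the mean of $\mathcal P$, for each $t\le T$. For every $\Delta\in(0,1/2]$, there is a deterministic instance with $\Delta_{\min}=\Delta$ on which*
$$\mathrm{Reg}_T\ge c\min\Big\{\Delta T,\ \frac{\sqrt K}{\Delta}+\frac{\log K}{\varepsilon}\Big\}.$$
*Without privacy, the same bound holds with the last term removed.*

The proof is in Appendix C. Independent losses show that the expected loss after $n$ rounds is a polynomial in the means. Perfectly correlated losses show that, on a cube of side $\Delta$, it is close to a polynomial of degree $O(1+n\Delta^2)$. Finding one good action among $K$ requires degree $\Omega(\sqrt K)$.

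Taking $\Delta=\min\{1/2,K^{1/4}/\sqrt T\}$, and separately $\Delta=1/2$, proves the lower bound in Corollary 1.

### 4.2 Lower bound for round-by-round resampling

A *resampler* is a Markov kernel from $[0,1]^K$ to any measurable space, whose output law depends only on the mean of its input law. A *resampling learner* passes each loss vector through a resampler and uses only the outputs. It may choose the resampler based on earlier outputs and its own randomness. The procedures from forecasting in Section 2.2 have this form.

**Theorem 4.** *For every resampling learner and $\Delta\in(0,1/4]$, there is a deterministic instance with $\Delta_{\min}=\Delta$ on which $\mathrm{Reg}_T\ge\frac14\min\{\Delta T,\ K/(32\Delta)\}$.*

The proof is in Appendix D.

**Remark 2.** For independent actions, the dependence on everything but the means can be removed one round at a time. For correlated actions, processing rounds jointly improves the dependence on $K$ at least quadratically.

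## 5 Conclusion

Under arbitrary correlation, making a learner depend only on the mean losses raises the statistical term of the regret to order $\sqrt K/\Delta_{\min}$ and leaves the privacy term unchanged. The result is information-theoretic. Our constants are very large, and we do not give an efficient method for sampling exactly from (3).

## A Three Facts about Polynomials

**Lemma 4.**

*(a) If a polynomial $g$ has degree at most $d$ and $|g|\le1$ on $[0,1]$, then for every $w\in\mathbb C$,*
$$\log|g(w)|\le d\min\{2\sqrt{|w|},\ \log(3+4|w|)\}.$$

*(b) For each integer $d\ge2$, there is a real polynomial $q_d$ of degree at most $d$ such that, on $[0,1]$,*
$$0<q_d\le1,\qquad q_d(v)\asymp(1+d^2v)^{-1},\qquad|vq_d'(v)|\le Cq_d(v).$$

*(c) There is a universal $c_0\in(0,1)$ with the following property. For $\tau\in(0,1]$ and $N\ge1$, some real polynomial $D$ of degree at most $CN/\sqrt\tau$ satisfies $0\le D\le1$ on $[0,1]$, $D\le e^{-N}$ on $[\tau,1]$, and $|1-D(w)|\le e^{-N}$ for complex $|w|\le c_0\tau$.*

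*Proof.* (a) Bernstein's inequality on the ellipse with foci $0,1$ through $w$ gives $\log|g(w)|\le d\operatorname{arcosh}(|w|+|w-1|)$. This is at most $d\operatorname{arcosh}(1+2|w|)$, which implies both bounds.

(b) Write $v=\sin^2\varphi$ with $\varphi\in[0,\pi/2]$. The Fejér kernel
$$\psi_d(v)=\frac{\sin^2d\varphi}{d^2\sin^2\varphi}=1-\frac4{d^2}\sum_{k=1}^{d-1}(d-k)\sin^2k\varphi$$
is a polynomial of degree $d-1$ in $v$, with $0\le\psi_d\le\min\{1,1/(d^2v)\}$. From $|\sin k\varphi|\le k\sin\varphi$ we get $1-\psi_d\le d^2v/3$.

If $d^2v\ge2$, then $1-\psi_d\ge1/2$. Otherwise $k\varphi\le\pi/2$ for $k\le d/2$, and these terms give $1-\psi_d\ge cd^2v$. Hence $1-\psi_d\asymp\min\{1,d^2v\}$.

Differentiation gives $v\psi_d'(v)=\frac{\sin2d\varphi}{d\sin2\varphi}-\psi_d(v)$, which has modulus at most 2. Markov's inequality gives $|\psi_d'|\le2d^2$. So $|v\psi_d'|\le C(1-\psi_d)$, and $q_d=(1-\psi_d)/(d^2v)$ has the required properties.

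(c) Let $d=\lceil10/\sqrt\tau\rceil$, so that $\psi_d\le1/100$ on $[\tau,1]$. By (a), $|\psi_d|\le e^{22}$ on the disc $|w|\le\tau$. Since $\psi_d(0)=1$, Schwarz's lemma gives $|1-\psi_d(w)|\le1/100$ for $|w|\le c_0\tau$. With $b=\lceil N\rceil$, let
$$\operatorname{Maj}(x)=\sum_{k>b}\binom{2b+1}kx^k(1-x)^{2b+1-k}.$$
For complex $|x|\le1/100$, we have $|\operatorname{Maj}(x)|\le(4\cdot0.01\cdot1.01)^b\le e^{-N}$. Also $1-\operatorname{Maj}(x)=\operatorname{Maj}(1-x)$. Take $D=\operatorname{Maj}\circ\,\psi_d$. ∎

## B Proof of Lemma 2

We sharpen a soft threshold gradually over $L$ levels, amplifying between levels. A level that receives too large an input grows quickly away from $\mathbb R^K$. A cutoff at a slightly higher level then makes the function so small on $\mathbb R^K$ that this growth is harmless.

All constants below are independent of $L\ge L_0$. We choose $L_0$ last, so that fixed positive powers of $\kappa$ dominate constants and fixed powers of $L$.

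### B.1 Construction

For $h\ge1$, let $y_h$ be the convolution of $u\mapsto\min\{1,e^u\}$ with the centered Gaussian density of variance $h^{-4}$. It is entire. For real $u,b$,
$$0<y_h(u)\le1,\qquad0\le y_h'(u)\le y_h(u),\qquad|y_h(u+\mathrm ib)|\le y_h(u)e^{h^4b^2/2}.$$
Since $\log\min\{1,e^u\}$ is 1-Lipschitz, the ratio $y_h(u)/\min\{1,e^u\}$ lies between $e^{-C/h^2}$ and $e^{C/h^2}$. For $h\ge0$, define
$$W_h(z)=\frac1\kappa\sum_j\prod_{k=1}^hy_k(z_j),\qquad U_h(z)=\frac1\kappa\sum_j\prod_{k=1}^h|y_k(z_j)|,\qquad M_h(a)=\frac1\kappa\sum_j\min\{1,e^{ha_j}\}.$$
On $\mathbb R^K$ we have $W_h\asymp M_h$, $\ 0<W_{h+1}\le W_h\le1$, and $\|\nabla W_h\|_1\le hW_h$. The sequence $M_h$ is nonincreasing. The sequence $M_h^{1/h}$ is nondecreasing, by the power mean inequality with $\kappa-K$ zero entries added. Note that $S=\kappa M_L$.

For real $a$ and complex $\zeta,z$,
$$U_h(a+\zeta)\le CM_h(a)\,e^{h\|\zeta\|+h^5\|\zeta\|^2},\qquad U_h(z)\le U_{h-1}(z)\,e^{h^4\|\operatorname{Im}z\|^2}.\tag{6}$$
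Also $\log M_h$ is $h$-Lipschitz. So there is a universal $C_0\ge1$ such that, whenever $h\le2k$ and $\|\zeta\|\le k^{-3}$,
$$U_h(a+\zeta)\le C_0M_h(a),\qquad\text{and}\qquad W_h(a+\zeta)\ge M_h(a)/C_0\ \text{ if $\zeta$ is real}.\tag{7}$$

*Cutoffs.* Put $H=(C_0^2/c_0)^{10}$ and $H'=H^{1.1}$. For $1\le h\le L$, set
$$\tau_h=\frac{C_0H}{c_0}10^{-h}=\frac{H'}{C_0}10^{-h},\qquad N_h=\sqrt\kappa\,e^{-1.17h}\ge\kappa^{0.01}.$$
Let $D_h$ be the polynomial of Lemma 4(c) for $(\tau_h,N_h)$, with $D_h\equiv1$ if $\tau_h>1$. Since $\frac12\log10<1.152$,
$$\deg D_h\le C\sqrt\kappa\,e^{-0.018h}.$$

*Amplification.* Define
$$A_0=\frac1{200C_0H'},\qquad V_h=A_hW_h,\qquad A_{h+1}=A_h(3-4V_h)^2.\tag{8}$$
With $d=\lceil\sqrt\kappa/3^L\rceil$, our function is
$$F=q_d(V_L)^{60}\prod_{h=1}^LD_h(W_h).$$
It is entire, and real on $\mathbb R^K$. The map $v\mapsto v(3-4v)^2$ sends $\sin^2\varphi$ to $\sin^23\varphi$. Since $W_{h+1}\le W_h$, every $V_h$ lies in $[0,1]$ on $\mathbb R^K$, and hence so does every factor of $F$.

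We record a stability property. Let $X_h=|A_h|U_h$, so that $|V_h|\le X_h$. For $k\le L+1$,
$$U_h(z)\le C_0H'10^{-h}\ \ \forall h<k\quad\Longrightarrow\quad X_h(z)\le\frac{0.9^h}{100},\quad \frac12\le\frac{|A_h(z)|}{9^hA_0}\le2\quad\forall h<k.\tag{9}$$
This follows by induction. The bound on $A_h$ gives the bound on $X_h$. The bounds on $X_0,\dots,X_h$ sum to at most $0.1$, so $\prod_{i\le h}|1-4V_i/3|^2\in[1/2,2]$.

### B.2 Estimates at real points

Let $\Gamma^+=\Gamma+\kappa^{-2}$. It changes by at most a constant factor under real shifts of norm at most $1/L$.

If $M_L(a)\ge H'10^{-L}$, then $W_L(a)\ge\tau_L$, so $F(a)\le e^{-N_L}\le\kappa^{-2}$. Otherwise the power mean inequality gives $M_h(a)\le H'10^{-h}$ for all $h\le L$. Then (9) applies and $d^2V_L\asymp\kappa M_L=S$, so $q_d(V_L)^{60}\asymp\Gamma$. In both cases,
$$0\le F(a)\le C\,\Gamma^+(a).\tag{10}$$

Call $a$ *light* if $M_L(a)\le10^{-L}$. If $a$ is not light, then $\Gamma(a)\le1.1^{-60L}\le\kappa^{-2}$.

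If $a$ is light, then $M_h(a)\le10^{-h}$ for all $h\le L$. By (7), $|W_h|\le c_0\tau_h$ on the polydisc of radius $L^{-3}$ about $a$. There $|\prod_hD_h(W_h)-1|\le\kappa^{-2}$. By Cauchy's estimate, the gradient of this product at $a$ has $\ell_1$ norm at most $L^3\kappa^{-2}$.

Still at a light point, let $g_h=\|\nabla\log A_h(a)\|_1$. Then $g_0=0$, and (8) and (9) give $g_{h+1}\le g_h+3V_h(g_h+h)$ with $V_h\le0.9^h/100$. Thus $g_L\le C$ and $\|\nabla\log V_L\|_1\le CL$. With Lemma 4(b), we conclude that
$$F(a)\ge c\,\Gamma(a)-\kappa^{-2}\ \text{ for all }a,\qquad\|\nabla F(a)\|_1\le CL\,\Gamma(a)+\kappa^{-1}\ \text{ for light }a.\tag{11}$$

### B.3 Estimates on polydiscs

Let $R=\|\operatorname{Im}z\|$ and $\xi_h=\log(3+4X_h(z))$. By (6) and (8), $X_h\le X_{h-1}(3+4X_{h-1})^2e^{h^4R^2}$. Hence
$$\xi_h\le3\xi_{h-1}+h^4R^2.\tag{12}$$
Lemma 4(a) gives $\log|q_d(V_L)|\le d\xi_L$. Since $|W_h|\le e^{h^5R^2}$, it also gives
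$$\log|D_h(W_h)|\le C\sqrt\kappa\,e^{-0.018h}(1+h^5R^2).\tag{13}$$
Iterating (12) from $\xi_0\le\log7$ and summing (13), we obtain for every $z$
$$\log|F(z)|\le C\sqrt\kappa\,(1+R^2).\tag{14}$$

Let $k(a)$ be the least $k\in\{1,\dots,L\}$ with $M_k(a)>H10^{-k}$, or $L+1$ if there is none. We claim that
$$\log|F(a+\zeta)|\le B_k:=C\sqrt\kappa\,3^{-k}\qquad\text{if }1\le k\le k(a)\text{ and }\|\zeta\|\le k^{-3}.\tag{15}$$
For $h<k$, (7) gives $U_h\le C_0H10^{-h}$. So (9) gives $\xi_{k-1}\le\log4$, and (12) gives $d\xi_L\le Cd\,3^{L-k}\le C\sqrt\kappa\,3^{-k}$. The cutoffs fall into three ranges.

- For $h<k$, we have $|W_h|\le c_0\tau_h$. The product of these factors has modulus at most 2.
- For $k\le h\le100k$, (6) gives $|W_h|\le CM_{k-1}(a)\le C10^{-k}$. The square-root bound in Lemma 4(a) gives $\log|D_h(W_h)|\le C\sqrt\kappa\,e^{-0.018h}3^{-k}$.
- For $h>100k$, the bounds (13) sum to at most $C\sqrt\kappa\,e^{-1.5k}$.

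Since $\sqrt\kappa\,3^{-k}\ge1/3$, these estimates prove (15).

Now take $k=k(a)$ and $k'=\lceil1.1k\rceil\le2k$. Call $a$ *damped* if $k'\le L$. In that case,
$$M_{k'}(a)\ge M_k(a)^{k'/k}\ge H'10^{-k'}.$$
By (7), $W_{k'}(a+\zeta)\ge\tau_{k'}$ for real $\|\zeta\|\le k^{-3}$. Together with $N_{k'}\ge c\sqrt\kappa\,e^{-1.287k}$, this gives
$$F(a+\zeta)\le e^{-N_{k'}}\ \text{ for such }\zeta,\qquad\frac{B_k}{N_{k'}}\le C\kappa^{0.08},\qquad\frac{B_k^2}{N_{k'}}\le C\sqrt\kappa\,e^{-0.9k}.\tag{16}$$
If $a$ is not damped, then $k>L/1.1$, and so
$$B_k\le C\kappa^{0.09}.\tag{17}$$

### B.4 Interpolation

Write $z=a+\mathrm iRv$ with $a,v$ real and $\|v\|=1$, and let $k=k(a)$. Suppose that $R<\rho\le k^{-3}$, $N\ge0$, and $F(a+xv)\le e^{-N}$ for $x\in[-\rho,\rho]$.

On the upper half-disc of radius $\rho$, the harmonic function $\frac2\pi\arg\frac{\rho+w}{\rho-w}$ equals 0 on the diameter and 1 on the arc. Its value at $\mathrm iR$ is $\frac4\pi\arctan(R/\rho)\le2R/\rho$. The maximum principle for $\log|F(a+wv)|$ and (15) give
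$$\log|F(z)|\le-N+2(N+B_k)R/\rho.\tag{18}$$
Put $\delta=\kappa^{-1/10}$. We consider four ranges of $R$.

*Case 1: $R\le\delta$.* Take $\rho=(L+1)^{-3}$. If $a$ is damped, (16) and (18) give $|F(z)|\le e^{-N_{k'}/2}\le\kappa^{-2}$. Otherwise, by (10), we may take $e^{-N}=\min\{1,C\Gamma^+(a)\}$ with $N\le2\log\kappa$. By (17), the last term of (18) is then at most 1. Thus
$$|F(z)|\le C\,\Gamma^+(\operatorname{Re}z)\qquad\text{if }\|\operatorname{Im}z\|\le\delta.\tag{19}$$

*Case 2: $\delta<R\le k^{-3}/4$.* Take $\rho=k^{-3}$. If $a$ is damped, then
$$\log|F(z)|\le-\frac{N_{k'}}2+2B_kk^3R\le\frac{2B_k^2k^6}{N_{k'}}R^2\le C\sqrt\kappa R^2.$$
Otherwise take $N=0$, which gives $\log|F(z)|\le C\kappa^{0.09}L^3R\le C\sqrt\kappa R^2$.

*Case 3: $k^{-3}/4<R\le1$.* Apply (15) at level $h=\min\{k,\lfloor R^{-1/3}\rfloor\}$. Here $R\le h^{-3}$ and $h\ge cR^{-1/3}$. So $\log|F(z)|\le C\sqrt\kappa\,3^{-h}\le C\sqrt\kappa R^2$.

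*Case 4: $R>1$.* Use (14).

Together the cases give $|F(z)|\le C\exp(C\sqrt\kappa R^2)$. Cauchy's estimate at radius $\kappa^{-1/4}$ bounds the gradient, which proves part (a).

For part (b), (19) shows that $|F|\le C\Gamma^+(a)$ on the polydisc of radius $\delta$ about any real $a$. For $\|z-a\|\le2\delta^2$, Cauchy's estimates give
$$|F(z)-F(a)|\le C\delta\,\Gamma^+(a),\qquad\|\nabla F(z)-\nabla F(a)\|_1\le C\,\Gamma^+(a).$$
If $a$ is not light, they also give $\|\nabla F(a)\|_1\le C\kappa^{-2}/\delta\le\kappa^{-1}$. Combining these bounds with (10) and (11) proves (b). ∎

## C Proof of Theorem 3

Write mean vectors as $\mu=(\mathbf 1-x)/2$ with $x\in[-1,1]^K$. Let $\mathbb P_j$ denote independent Bernoulli losses with $x=2\Delta\mathbf e_j$, and let $\mathbb P_0$ denote fair independent bits. Fix $n<T$ and put
$$\alpha_n=\frac1K\sum_j\mathbb P_j[I_{n+1}=j].$$

**The statistical term.** By hypothesis, $\mathrm{Reg}_{n+1}-\mathrm{Reg}_n$ depends only on $x$. Hence so does $p(x)=\mathbb E[x_{I_{n+1}}]$. Evaluating it on independent Bernoulli losses shows that $p$ is a polynomial with $p(0)=0$. Write $p=\sum_{k\ge0}p_k$, where $p_k$ is homogeneous of degree $k+1$. In particular, $p_0(x)=\sum_jx_j\mathbb P_0[I_{n+1}=j]$.

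Fix $v\in\{0,1\}^K$. Consider the correlated losses $\ell^{(t)}=(\mathbf 1-\xi_tv)/2$, where the $\xi_t$ are independent signs with mean $z$. The function $\phi(\xi)=\mathbb P[v_{I_{n+1}}=1\mid\xi_1,\dots,\xi_n]$ takes values in $[0,1]$ and does not depend on $z$. Its Fourier expansion on $\{-1,1\}^n$ gives
$$p(zv)=z\sum_{A\subseteq[n]}\hat\phi(A)z^{|A|}\qquad(-1\le z\le1).$$
Compare coefficients, and apply Cauchy–Schwarz and Parseval. For $k\ge1$,
$$|p_k(v)|=\Big|\sum_{|A|=k}\hat\phi(A)\Big|\le\binom nk^{1/2}\le\Big(\frac{en}k\Big)^{k/2}.$$

Set $z=2\Delta$ and $d=\max\{1,\lfloor\sqrt{K/20}\rfloor\}$, and suppose $n\le d/(100e\Delta^2)$. The polynomial $f=\sum_{k<d}z^kp_k$ has degree at most $d$. On $\{0,1\}^K$ it satisfies
$$|f(v)-p(zv)/z|\le\sum_{k\ge d}5^{-k}\le\tfrac14,\qquad\text{where }p(zv)/z\in[0,1].$$
The average of $f$ over vectors of Hamming weight $s$ is a polynomial $g(s)$ of degree at most $d$ (Minsky and Papert, 1969). It satisfies $g(0)=0$, $\ |g(s)|\le5/4$ for $s=0,\dots,K$, and $\alpha_n\le g(1)+1/4$.

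If $d=1$, then $g(1)=1/K\le1/2$. Otherwise let $M=\max_{[0,K]}|g'|$. Markov's inequality gives
$$M\le\frac{2d^2}K\max_{[0,K]}|g|\le\frac1{10}\Big(\frac54+\frac M2\Big),$$
so $g(1)\le M\le1/7$. In either case $\alpha_n\le3/4$.

**The privacy term.** This is the standard argument (compare Karwa and Vadhan, 2018). We may assume $\varepsilon\le1$, since otherwise the statistical term dominates.

The one-round laws of $\mathbb P_j$ and $\mathbb P_0$ are at total variation distance $\Delta$. As a function of any one loss vector, the probability of $I_{n+1}=j$ varies by a factor of at most $e^\varepsilon$. Changing the law of that vector from $\mathbb P_0$ to $\mathbb P_j$ therefore multiplies this probability by at most $1+\Delta(e^\varepsilon-1)\le e^{2\varepsilon\Delta}$. Doing so for all $n$ vectors gives $\alpha_n\le e^{2n\varepsilon\Delta}/K$. This is at most $K^{-1/2}\le3/4$ when $n\le\log K/(4\varepsilon\Delta)$.

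**Conclusion.** Each round $n+1$ with $\alpha_n\le3/4$ contributes at least $\Delta/4$ to the regret averaged over $j$. Hence some $\mathbb P_j$ satisfies the claimed bound. By hypothesis, the deterministic instance with the same means has the same regret. ∎

## D Proof of Theorem 4

Let $Q_x$ be the output law of a resampler on the input $(\mathbf 1-x)/2$. Comparing a random input with its mean shows that $x\mapsto Q_x$ is affine. Since $Q_0=(Q_x+Q_{-x})/2$, each $Q_x$ has a density $1+\sum_jx_jb_j$ with respect to $Q_0$, where $\int b_j\,dQ_0=0$. Nonnegativity at all vertices of the cube forces $\sum_j|b_j|\le1$ almost everywhere.

Set $z=2\Delta\le1/2$. The inequality $-\log(1+u)\le-u+u^2$ for $|u|\le1/2$ gives
$$\sum_j\mathrm{KL}(Q_0\,\|\,Q_{z\mathbf e_j})\le z^2\int\sum_jb_j^2\,dQ_0\le z^2.$$
We finish as in the bandit lower bound of Auer et al. (2002). By the chain rule, the divergences between the $n$-round histories under $x=0$ and under $x=z\mathbf e_j$ sum over $j$ to at most $nz^2$. This also holds for adaptively chosen resamplers.

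By Pinsker's and Jensen's inequalities, the probability of playing the best action in round $n+1$, averaged over $j$, is at most
$$\frac1K+\sqrt{\frac{nz^2}{2K}}.$$
This is at most $3/4$ for $n\le K/(32\Delta^2)$. Each such round contributes at least $\Delta/4$ to the average regret, which proves the theorem. ∎
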